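# The Flow Orbit of a Wide Feature-Learning Network Is a Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Which regulariser does gradient flow imply when a wide network learns features? Whittle et al. propose *geodesic ridge*, the least energy needed to steer a network to its trained weights using gradients of the training outputs. They bound it between anchored ridge and *arc ridge*, the squared length of the training path, and leave its infinite-width geometry open. We determine that geometry for two-layer GELU, SiLU and Mish networks under $\mu$P scaling, and for deep networks with a wide last hidden layer and linearly independent features. At infinite width, the final weights determine the entire training history, up to changes of speed and exact retracing. The well-conditioned flow orbit is therefore a real tree, in which every gradient flow trajectory is a shortest path. It follows that geodesic ridge converges to arc ridge, and that its minimisers converge to early-stopped gradient flow at every regularisation strength. The infinite-width Riemannian Gibbs Process has an explicit density. It peaks at the training labels and is not Kolmogorov consistent across training subsets.

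## 1 Introduction

A network in the kernel regime forgets how it was trained. Its weights depend only on the total residual accumulated by each of the $n$ training examples. The reachable weights form an $n$-dimensional affine space, and the cheapest route to any of them is a straight line. Its squared length is anchored ridge, and the associated Gibbs measure is a Gaussian process.

Whittle et al. [1] carry this construction into the feature-learning regime. They define the *flow orbit* as the set reachable under $\dot\theta=J(\theta)^\top u$, where $J$ is the output Jacobian. Their canonical regulariser, geodesic ridge, is built from the minimum control energy $d^2$ in this orbit. Along a training run of length $L$, they prove

$$\|\theta-\theta_0\|^2\le d(\theta_0,\theta)^2\le L^2 .$$

Since the middle term appears intractable, they use arc ridge $L^2$ as a surrogate. They ask for tighter approximations, for the infinite-width limit of their flow manifold, and whether the resulting prior is consistent across training subsets.

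For the networks studied here, one fact answers all three questions. An infinitely wide network can return to an earlier state only by retracing its path. Its flow orbit has no loops, so a training run has no shortcuts.

The difficulty in proving this is that each neuron moves in a space of fixed dimension. Iterated vector fields in a fixed dimension satisfy linear identities, so the usual way of recovering a control from a flow breaks down [5]. We instead examine neurons with very negative bias. Their asymptotic expansions show that a loop which is closed for the nonlinear network is also closed for linear networks of *every* slope. A linear neuron moves by isometries of hyperbolic space, and the slope sets the scale. As the slope grows, hyperbolic space degenerates to a tree.

**Contributions.**

- **The weights determine the training history.** This holds for all integrable controls. For two-layer GELU networks with Gaussian initialisation, the unordered distribution of the final weights already suffices (Theorem 3.1).
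- **The flow orbit is a real tree.** Finite-width control distances converge to the tree metric (Theorem 3.2).
- **Canonical regularisation is early stopping.** Geodesic ridge converges to arc ridge uniformly along training (Theorem 4.1). Its minimisers approach the unregularised trajectory (Theorem 4.2).
- **The canonical prior is inconsistent.** We compute it at infinite width and answer the consistency question of [1] negatively there (Theorem 4.3).

## 2 Problem Setting

Fix inputs $X_1,\dots,X_n$ and labels $Y\in\mathbb R^n$. We study

$$f(x;\theta)=\frac1N\sum_{j=1}^N a_j\,\sigma\big(w_j\cdot h(x;\xi)\big),\qquad \|\theta\|^2=\frac1N\sum_{j=1}^N|p_j|^2+|\xi|^2,$$

with neurons $p_j=(a_j,w_j)\in\mathbb R^{1+m}$. This is the mean-field, or $\mu$P, scaling of the wide layer [9–11]. The *backbone* $h(x;\xi)\in\mathbb R^m$ is smooth in its trainable parameters $\xi\in\mathbb R^q$. Its last coordinate is $1$, so the last coordinate of $w_j$ is a bias. Write

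$$h_i(\xi)=h(X_i;\xi),\qquad \psi_i(p,\xi)=a\,\sigma(w\cdot h_i(\xi)).$$

**Assumption 2.1 (Network).** The activation $\sigma$ is GELU, SiLU or Mish. Neurons are initialised independently from a law $\mu$ with a density and all exponential moments. One of the following holds.

- **(S) Two layers.** There is no trainable backbone, $h(x)=(x,1)$, and the inputs are distinct. For SiLU and Mish, the vectors $h_i$ are also linearly independent over $\mathbb Q$.
- **(D) Any depth.** The parameter $\xi$ starts in, and is confined to, a compact set $\Xi$ on which $h_1,\dots,h_n$ are linearly independent.

Case (S) allows any number of examples in any input dimension.

Let $\mu_N$ be the empirical law of the initial neurons, and put $\mu_\infty=\mu$. For $N\le\infty$, a state is a pair $\theta=(P,\xi)$, where $P\in L^2(\mu_N)$ sends each initial neuron to its current position. The initial state is $\theta_0=(\mathrm{id},\xi_0)$. The system $\dot\theta=J^\top u$ reads

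$$\partial_tP_t(p)=\sum_iu_i\nabla_p\psi_i(P_t(p),\xi_t),\qquad 
\dot\xi_t=\sum_iu_i\int\nabla_\xi\psi_i(P_t(p),\xi_t)\,\mu_N(dp).\tag{1}$$

A *control* is any $u\in L^1([0,1];\mathbb R^n)$. Its component $u_i(t)$ is the signed weight given to example $i$ at time $t$. Controls thus cover arbitrary losses, labels and orderings of the examples in continuous time. Integrable controls on other intervals, including $[0,\infty)$, are transferred to $[0,1]$ by a change of time.

We write $\theta_N^u(t)$ for the solution, and drop $N$ when it is infinite. Concatenation is $u*v$, and reversal is $\bar u(t)=-u(1-t)$. The training outputs $g$ and the tangent kernel $K=JJ^\top$ satisfy

$$\dot g=Ku,\qquad\|\dot\theta\|^2=u^\top Ku .$$

Gradient flow on $\mathcal L=|g-Y|^2$ is the feedback control $u=2(Y-g)$.

Following [1], we measure distances inside a well-conditioned region. Fix any $\kappa>0$ and let

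$$U=\{\theta:\ K(\theta)\succeq\kappa I,\ \xi\in\Xi\}.$$

A path is *admissible* if it stays in $U$. It is *strictly admissible* if $K\succ\kappa I$ and $\xi\in\operatorname{int}\Xi$ throughout. Conditions on $\xi$ are void in case (S).

The *flow orbit* $\mathcal O_N$ consists of the endpoints of admissible solutions of (1) from $\theta_0$. The distance $d_N$ is the infimum of the lengths of admissible solutions joining two states. By Cauchy–Schwarz, $d_N^2$ is the control energy of [1, Definition 4.1] on $U$.

All limits in $N$ hold on a single almost sure event. Controls may therefore depend on the initial weights.

## 3 Wide Networks Remember Their Training Path

### 3.1 Recovering the history from the weights

Two changes to a control leave no trace in any network: changing its speed, and inserting an excursion that is then retraced. The following standard notion captures both [2, 3].

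**Definition 3.1 (Tree-like equivalence).** A *real tree* is a metric space in which any two points are joined by a unique arc, and that arc is isometric to an interval. Let $\pi$ be a continuous map from $[0,1]$ onto a real tree. A path *factors through* $\pi$ if it is constant on the fibres of $\pi$. It is *tree-like* if it factors through some $\pi$ with $\pi(0)=\pi(1)$. We write $u\sim v$ if $t\mapsto\int_0^t u*\bar v$ is tree-like.

**Theorem 3.1 (Memory).** *Let Assumption 2.1 hold and let $N=\infty$.*

*(a) We have $\theta^u(1)=\theta^v(1)$ if and only if $u\sim v$.*

*(b) In case (S), with GELU and a centred Gaussian $\mu$, equality of the final neuron distributions already implies $u\sim v$.*

Suppose, for example, that each $u_i$ and $v_i$ has a prescribed sign, as under the logistic loss. Retracing is then impossible, and $u\sim v$ means that the controls differ only in speed. The final weights record which examples were used, in what order and in what proportions.

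The theorem requires infinite width. For $n\ge2$, alternating between two examples for varying durations gives families of inequivalent controls of arbitrarily large dimension. No continuous map into a fixed finite-dimensional parameter space is injective on all of these families.

### 3.2 The geometry of the flow orbit

**Theorem 3.2 (The orbit is a tree).** *Let Assumption 2.1 hold.*

*(a) The space $(\mathcal O_\infty,d_\infty)$ is a real tree. Every injective admissible path is, up to parametrisation, the unique shortest path between its endpoints. Any admissible path with the same endpoints visits all of its states in order.*

*(b) Let $u,v$ be strictly admissible at infinite width, and let $u_N\to u$ and $v_N\to v$ in $L^1$. Then*

$$\liminf_{N\to\infty}d_N\big(\theta_N^{u_N}(1),\theta_N^{v_N}(1)\big)\ge d_\infty\big(\theta^u(1),\theta^v(1)\big).$$

*If $u_N=u$ and $v_N=v$, the distances converge to the right-hand side.*

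## 4 Canonical Regularisation at Infinite Width

Let $\theta_N(t)$ be gradient flow from $\theta_0$, and let $L_N(t)$ be its length up to time $t$. Fix a horizon $T\in(0,\infty]$, and exclude the trivial case in which $g(\theta_0)=Y$ at infinite width.

**Assumption 4.1 (Conditioning along the run).** For $t<T$, the infinite-width gradient flow satisfies $K\succeq\kappa'I$ for some $\kappa'>\kappa$, and $\xi$ stays in a compact subset of $\operatorname{int}\Xi$.

In case (S) with $T<\infty$, this holds automatically for all sufficiently small $\kappa$ (Appendix A). For $T=\infty$, it plays the role of the standing assumption of [1].

### 4.1 Geodesic ridge converges to arc ridge

On the training trajectory, geodesic ridge equals $d_N(\theta_0,\theta_N(t))^2$.

**Theorem 4.1 (The upper bound is attained).** *Under Assumptions 2.1 and 4.1, we have $d_\infty(\theta_0,\theta(t))=L_\infty(t)$ for all $t\le T$, and*

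$$\lim_{N\to\infty}\ \sup_{0\le t\le T}\big|d_N(\theta_0,\theta_N(t))^2-L_N(t)^2\big|=0 .$$

*If $T=\infty$, the flows converge to interpolators $\theta^\star_N$ for $N=\infty$ and all large $N$, and $t=\infty$ is included.*

The surrogate proposed in [1] is thus asymptotically exact. In the kernel regime geodesic ridge equals its lower bound, whereas here it converges to its upper bound.

### 4.2 The flow manifold and early stopping

From now on $T=\infty$. The *flow manifold* $\mathcal M_N$ consists of the states in $\mathcal O_N$ whose gradient flow is admissible and converges to $\theta_N^\star$.

Away from this set, geodesic ridge adds a non-negative fibre term to the energy of a representative with the same outputs [1]. Regularised training therefore amounts to minimising

$$F_N(\theta)=\mathcal L(\theta)+\lambda\,d_N(\theta_0,\theta)^2\quad\text{over }\mathcal M_N .$$

For $\theta\in\mathcal M_\infty$, let $\ell(\theta)$ be the length of its gradient flow line to $\theta^\star$. Put $L=\ell(\theta_0)$.

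**Theorem 4.2 (Canonical regularisation is early stopping).** *Let Assumptions 2.1 and 4.1 hold.*

*(a) For $\theta\in\mathcal M_\infty$,*

$$d_\infty(\theta_0,\theta)=\begin{cases}|L-\ell(\theta)|&\text{if $\theta$ and $\theta_0$ lie on a common flow line,}\\ L+\ell(\theta)&\text{otherwise.}\end{cases}$$

*(b) For every $\lambda>0$, all minimisers of $F_\infty$ lie on the trajectory $\{\theta(t):0\le t\le\infty\}$. If $\hat\theta_N\in\mathcal M_N$ minimises $F_N$ up to $o(1)$, then*

$$\min_{0\le t\le\infty}\|\hat\theta_N-\theta_N(t)\|\to0 .$$

In the control metric, the flow manifold is a star centred at $\theta^\star$. To reach any other ray, the network must first complete its training.

### 4.3 The canonical prior peaks at the labels

A *representative map* is a measurable map $c\mapsto\theta_c\in\mathcal M_\infty$ with $g(\theta_c)=c$, defined on a measurable neighbourhood of $Y$. The Riemannian Gibbs Process of [1] has density proportional to $e^{-\beta E(c)}$ on this domain, where $E(c)=d_\infty(\theta_0,\theta_c)^2$.

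**Theorem 4.3 (Inconsistency of the prior).** *Let Assumptions 2.1 and 4.1 hold, with $n\ge2$.*

*(a) A representative map exists. For every such map,*

$$E(c)=\big(L+\ell(\theta_c)\big)^2\quad\text{for almost every }c .$$

*The prior is proper, and it converges weakly to the point mass at $Y$ as $\beta\to\infty$.*

*(b) Choose $i$ with $Y_i\ne g_i(\theta_0)$, and suppose the prior is also defined for the one-point training set $\{(X_i,Y_i)\}$. For any choice of the two domains and representative maps, and all sufficiently large $\beta$, that prior differs from the $i$-th marginal of the $n$-point prior.*

The kernel-regime prior is centred at the initial predictions and does not involve the labels. Its feature-learning counterpart concentrates on the labels themselves.

## 5 Conclusion and Limitations

For the networks considered here, the infinite-width flow orbit is a tree of training histories. This identifies geodesic ridge with arc ridge and its minimisers with early stopping. It also rules out reading the associated Gibbs measures as marginals of a single prior.

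The results have four limitations. First, the finite-width limits come without rates, and since the proof uses analytic continuation, convergence may be slow. Second, the backbone is fixed while the last hidden layer grows, so we do not treat the limit in which all layers widen together. Third, competing paths are confined to $U$, which in case (D) includes independence of the features. Finally, the argument uses scalar outputs and the tails of self-gated activations. Vector outputs, $\tanh$ and ReLU remain open.

## A Assumptions

**(A.1) Activations.** Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. GELU is $z\Phi(z)$. SiLU and Mish have the form $zR(e^z)$, with

$$R(x)=\frac{x}{1+x}\qquad\text{and}\qquad R(x)=\frac{x^2+2x}{x^2+2x+2}$$

respectively. In both cases $R(x)=x+O(x^2)$. All three activations are real-analytic, vanish at $0$, and have bounded derivatives of every positive order. Moreover, $\sigma''$ is integrable with integral $1$.

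**(A.2) Initialisation.** Gaussian and uniform laws are allowed. We work on the almost sure event on which $\mu_N\to\mu$ weakly and $\int e^{k|p|}d\mu_N\to\int e^{k|p|}d\mu$ for every integer $k$.

**(A.3) Data and backbone.** Rational independence in (S) holds for Lebesgue-almost every dataset. In (D), we modify the non-constant coordinates of each $h_i$ outside a neighbourhood of $\Xi$ so that they have compact support. This does not affect paths confined to $\Xi$.

**(A.4) Conditioning.** In case (S), we have $K\succ0$ at every reachable infinite-width state. To see this, note that the neuron law has a density by Lemma C.1. If $c^\top Kc=0$, then $\sum_ic_i\sigma(w\cdot h_i)$ vanishes on a set of positive measure, and hence for all $w$.

Choose $w$ for which the numbers $z_i=w\cdot h_i$ are distinct, and vary the bias. This gives $\sum_ic_i\sigma''(z_i+b)=0$ for all $b$. Taking Fourier transforms, $\sum_ic_ie^{\mathrm i\omega z_i}=0$ near $\omega=0$, so $c=0$. By continuity of $K$, Assumption 4.1 holds for finite $T$ and small $\kappa$.

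## B Extended Related Work

**Canonical regularisation.** The flow orbit, flow manifold, geodesic ridge, arc ridge and Riemannian Gibbs Process are due to [1], as is the link between arc ridge and early stopping. The appendices of [1] also use the intrinsic Riemannian distance on the flow manifold. That is a different quantity. Our results concern the control energy that defines the regulariser in their main text.

**Implicit bias and Lie brackets.** Commuting gradient fields give mirror flows and hence variational descriptions of training [12]. Lie brackets determine which conservation laws exist [13]. Even a single ReLU neuron can lack a non-trivial data-independent regulariser [14]. Theorem 3.1 describes the global structure behind such path dependence: at infinite width, retracing is the only relation between training paths.

**Signatures and trees.** Hambly and Lyons [2] proved that the iterated integrals of a rectifiable path determine it up to tree-like equivalence. Le Donne and Züst [4] deduced that free Carnot groups of increasing step have a tree as their limit. Our passage from Theorem 3.1 to Theorem 3.2 follows the same idea. Glückstad et al. [5] recover iterated integrals from flows of specially chosen neural vector fields, up to an order limited by the state dimension. Here the vector fields are dictated by training and the dimension of a neuron is fixed.

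**Hyperbolic development.** This technique comes from [2, 6]. Medwed [7] and Schell [8] recently recovered the reduced length of an arbitrary rectifiable path from its signature. The tree-likeness conclusion of Lemma C.4 also follows from [8, Theorem 3.20], and we do not claim it as new. We include a direct proof.

## C Preliminary Lemmas

### C.1 The control system

**Lemma C.1 (Well-posedness).** *For $N\le\infty$, system (1) has a unique solution. Each $P_t$ is a real-analytic diffeomorphism of $\mathbb R^{1+m}$. For controls $u,u'$ in a bounded subset of $L^1$, uniformly in $N$, we have $|P_t(p)|\le C|p|$ and*

$$|\xi_t-\xi'_t|+\sup_p e^{-C|p|}|P_t(p)-P'_t(p)|\le C\int_0^t|u-u'|.\tag{2}$$

*The differences of $g$ and of $K$ obey the same bound.*

*Proof.* We have $|\nabla_p\psi_i|\le C|p|$ and $|\nabla_p^2\psi_i|\le C(1+|p|)$. All other derivatives grow at most polynomially in $p$. For prescribed continuous paths $\xi,\xi'$, Grönwall's inequality gives $|P_t(p)|\le C|p|$ and

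$$|P_t(p)-P'_t(p)|\le Ce^{C|p|}\int_0^t\big(|u-u'|+|u|\,|\xi-\xi'|\big).$$

Insert this into the second equation of (1) and use the exponential moments. The resulting backbone paths differ by at most $C\int_0^t(|u-u'|+|u||\xi-\xi'|)$. Picard iteration now gives existence and uniqueness, and Grönwall's inequality gives (2). Integrating (2) gives the bounds for $g$ and $K$.

The neuron vector field extends holomorphically to a neighbourhood of each compact set, with a bound that is integrable in time. Its flow is therefore real-analytic, and reversing time inverts it. ∎

The law $(P_t)_\#\mu$ again has a density and all exponential moments. Hence any reachable state can serve as the initial state. The bound for $g$ also gives local existence and uniqueness of gradient flow in both time directions. Forward solutions are global because $|g-Y|$ is non-increasing.

**Lemma C.2 (Passing to the limit).** *Let $u_N\rightharpoonup u$ and $v_N\rightharpoonup v$ weakly in $L^1$.*

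*(a) Along $\theta_N^{u_N}$, the quantities $\xi,g,K$ converge uniformly to those along $\theta^u$. The neuron laws converge in the Wasserstein distance $W_2$.*

*(b) For all $s,t$, we have $\|\theta_N^{u_N}(s)-\theta_N^{v_N}(t)\|\to\|\theta^u(s)-\theta^v(t)\|$.*

*(c) The length of $\theta^u$ is at most the lower limit of the lengths of $\theta_N^{u_N}$. The lengths converge if $u_N\to u$ strongly.*

*The same statements hold for sequences of controls at infinite width.*

*Proof.* Weakly convergent sequences in $L^1$ are uniformly integrable. The bounds in Lemma C.1 therefore make the backbone paths equicontinuous, and the maps $(t,p)\mapsto P_t(p)$ locally equicontinuous. Extract locally uniform limits.

By (A.2), integrals of the polynomially growing functions in (1), $g$ and $K$ converge uniformly in time. We can pass to the limit in the integral form of (1), since each term pairs a uniformly convergent factor with a weakly convergent one. Uniqueness identifies the limit and gives (a) and (b).

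The length is $\|K^{1/2}u\|_{L^1}$. The functions $K_N^{1/2}u_N$ converge weakly, and strongly if $u_N$ does. This proves (c). ∎

In particular, weak limits of admissible controls are admissible. If the limit is strictly admissible, then the approximating controls are eventually admissible.

### C.2 Trees

We use two standard facts [15, Chapter 3].

- **(T1)** A connected metric space that is $0$-hyperbolic, meaning that it satisfies the four-point condition, is a real tree.
- **(T2)** A continuous path from $x$ to $y$ in a real tree visits every point of the segment $[x,y]$, with first visits occurring in order.

**Lemma C.3 (Driven equations respect trees).** *Let $Z$ be an absolutely continuous path that factors through $\pi$. Any solution of a smooth finite-dimensional equation $\dot y=A(y)\dot Z$ factors through $\pi$. Consequently, if $\int_0^tu$ factors through $\pi$, so does $\theta_N^u$ for every $N\le\infty$.*

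*Proof.* Cut off $A$ outside the range of $y$. Write $Z=\hat Z\circ\pi$, where $\hat Z$ is continuous because $\pi$ is a quotient map. By (T2), the variation of $\hat Z$ on $[\pi(s),\pi(t)]$ is at most $V=\int_s^t|\dot Z|$.

Define $\hat y(x)$ by solving the equation from $y(0)$ along the segment $[\pi(0),x]$. Since solutions are reversible, $\hat y(\pi(t))$ is obtained from $\hat y(\pi(s))$ by solving along $[\pi(s),\pi(t)]$. Thus $\tilde y=\hat y\circ\pi$ satisfies

$$\tilde y_t-\tilde y_s=A(\tilde y_s)(Z_t-Z_s)+O(V^2).$$

It is therefore absolutely continuous and solves the same equation as $y$, so $\tilde y=y$. This covers finite $N$, and Lemma C.2(b) covers $N=\infty$. ∎

For $y\in\mathbb R^m$, put

$$B(y)=\begin{pmatrix}0&y^\top\\ y&0\end{pmatrix}.$$

**Lemma C.4 (Hyperbolic development).** *Let $\gamma:[0,1]\to\mathbb R^m$ be absolutely continuous, and let $\dot\Gamma_\zeta=\zeta B(\dot\gamma)\Gamma_\zeta$ with $\Gamma_\zeta(0)=I$. If $\Gamma_\zeta(1)$ is bounded over real $\zeta$, then $\gamma$ is tree-like. The map $\pi$ can be chosen with $\operatorname{dist}(\pi(s),\pi(t))\le\int_s^t|\dot\gamma|$.*

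*Proof.* Let $c_{st}(\zeta)$ be the top-left entry of $\Gamma_\zeta(t)\Gamma_\zeta(s)^{-1}$. It is an even entire function of exponential type $\tau(s,t)\le\int_s^t|\dot\gamma|$, and

$$c_{st}(\zeta)=1+\tfrac12\zeta^2|\gamma_t-\gamma_s|^2+O(\zeta^4).$$

For imaginary $\zeta$ the matrices are unitary, so $|c_{st}|\le1$ on the imaginary axis. Two classical theorems apply to such a function [16, Chapters 7 and 11].

- Bernstein's inequality gives $|c_{st}''(0)|\le\tau(s,t)^2$. Hence $|\gamma_t-\gamma_s|\le\tau(s,t)$.
- The Ahlfors–Heins theorem gives $\zeta^{-1}\log|c_{st}(\zeta)|\to\tau(s,t)$ as $\zeta\to+\infty$ outside a set of finite logarithmic measure.

For real $\zeta$, the matrices are isometries of the hyperboloid model of $\mathbb H^m$. With $o=(1,0,\dots,0)$,

$$c_{st}(\zeta)=\cosh d_{\mathbb H}\big(\Gamma_\zeta(s)^{-1}o,\ \Gamma_\zeta(t)^{-1}o\big).$$

Hyperbolic space satisfies the four-point condition up to an absolute additive constant. Given four times, divide by $\zeta$ and let $\zeta\to\infty$ outside the six exceptional sets. This shows that $\tau$ is a pseudometric satisfying the exact four-point condition.

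The quotient of $[0,1]$ by $\tau$ is connected, so it is a real tree by (T1). The bound from Bernstein's inequality shows that $\gamma$ factors through the quotient map. The hypothesis gives $\tau(0,1)=0$. ∎

**Lemma C.5 (A generic projection suffices).** *Let $S:[0,1]\to\mathbb R^n$ be Lipschitz, and let $h_1,\dots,h_n$ be non-zero and pairwise linearly independent. For almost every $\alpha\in\mathbb R^n$, the following holds. If $\gamma_\alpha=\sum_i\alpha_iS_ih_i$ factors through a Lipschitz map $\pi$, then so does $S$.*

*Proof.* Call $t$ *good* for $\alpha$ if $\gamma_\alpha(s)=\gamma_\alpha(t)$ implies $S(s)=S(t)$ for every $s$. Fix $t$ and put $y=S(s)-S(t)$. Consider the equation $\sum_k\alpha_ky_kh_k=0$ with $y\ne0$.

If $y$ has one non-zero coordinate, then $\alpha$ lies in a coordinate hyperplane. If $y_iy_j\ne0$ with $i\ne j$, the equation expresses $(\alpha_i,\alpha_j)$ as a locally Lipschitz function of $s$ and the other $n-2$ coordinates of $\alpha$. In either case the possible $\alpha$ form a null set. By Fubini's theorem, for almost every $\alpha$, almost every time is good. Fix such an $\alpha$.

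Suppose $\pi(s)=\pi(t)=x$ with $s<t$. If $[s,t]\cap\pi^{-1}(x)$ contains a good time, then $S(s)=S(t)$. Otherwise this closed set is null. By absolute continuity, it suffices to treat each complementary interval, so assume $\pi\ne x$ on $(s,t)$.

Pick $r\in(s,t)$. Both $\pi([s,r])$ and $\pi([r,t])$ cover the segment $[x,\pi(r)]$. The bad times have an image of zero length. We can therefore choose $x_k\to x$ on this segment with good preimages $s_k\in[s,r]$ and $t_k\in[r,t]$. Then $S(s_k)=S(t_k)$, while $s_k\to s$ and $t_k\to t$. Hence $S(s)=S(t)$. ∎

### C.3 From the tail of GELU to linear activations

**Lemma C.6 (Tail transfer).** *Let $\sigma$ be GELU and fix $z_1,\dots,z_n\in\mathbb R$. For $k\ge1$, let $Q_k$ be a polynomial in $b$ and variables $y_{i,r}$, homogeneous of degree $k$ in the latter. Let $q_k(b)$ be its value at $y_{i,r}=\sigma^{(r)}(z_i+b)$. Suppose that, for every $M$,*

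$$\sum_{k<M}q_k(b)=O\big(e^{C_M|b|}\varphi(b)^M\big)\qquad(b\to-\infty).$$

*Let $\alpha\in\mathbb R^n$ satisfy $\alpha_i=\alpha_j$ whenever $z_i=z_j$. Then every $Q_k$ vanishes, for all $b$, at*

$$y_{i,0}=\alpha_i(z_i+b),\qquad y_{i,1}=\alpha_i,\qquad y_{i,r}=0\quad(r\ge2).$$

*Proof. Step 1: each $q_k$ vanishes.* We have

$$\frac{\varphi(b+z)}{\varphi(b)}=e^{-bz-z^2/2},\qquad\frac{\Phi(b+z)}{\varphi(b)}=\int_{-\infty}^ze^{-by-y^2/2}\,dy .$$

Both are $O(e^{|z||b|})$ on $\operatorname{Re}b\le0$. Hence $H=q_k/\varphi^k$ is entire and is $O(e^{C|b|})$ on that half-plane.

Suppose inductively that $q_1,\dots,q_{k-1}$ vanish. The hypothesis with $M=k+1$ gives $H(-x)=O(e^{Cx-x^2/2})$ as $x\to+\infty$. The function

$$G(\zeta)=H(-\zeta^{2/3})\exp(-\zeta^{3/4})$$

is bounded on $\operatorname{Re}\zeta\ge0$ and holomorphic in the interior. On the positive axis it is $O(\exp(-\zeta^{4/3}/3))$.

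For any $\omega>0$, the Phragmén–Lindelöf principle in each quadrant shows that $e^{\omega\zeta}G$ is bounded. Applied in the half-plane, it then bounds this function by $\sup|G|$. Letting $\omega\to\infty$ gives $G=0$, and so $q_k=0$.

*Step 2: algebraic independence.* Let $x_1<\dots<x_l$ be the distinct values among the $z_i$. The field

$$\mathbb F=\mathbb C\big(b,\varphi(b+x_1),\dots,\varphi(b+x_l)\big)$$

is closed under differentiation. Ostrowski's theorem [17] says that if antiderivatives of elements of such a field are algebraically dependent over it, then some non-trivial constant linear combination of them belongs to it. We show that no such combination $\sum_jc_j\Phi(b+x_j)$ belongs to $\mathbb F$.

Every element of $\mathbb F$ is a ratio of finite sums of terms $r(b)e^{\chi(b)}$. Here $r$ is a polynomial, and $\chi$ is a real polynomial of degree at most two with no constant term. As $b\to-\infty$, one exponent dominates each sum. A non-zero element therefore has the form

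$$r(b)e^{\chi(b)}\big(1+O(e^{-\delta|b|})\big)$$

with $r$ rational and $\delta>0$.

The combination equals $c_j\Phi(b+x_j)(1+O(e^{-\delta|b|}))$, where $j$ is the largest index with $c_j\ne0$. If it belonged to $\mathbb F$, then $\Phi/\varphi$ would have the displayed form. Since $\Phi(b)/\varphi(b)\sim1/|b|$, it would agree with a rational function up to an exponentially small error. But its asymptotic series

$$\sum_{k\ge0}(-1)^k(2k-1)!!\,|b|^{-2k-1}$$

diverges, whereas that of a rational function converges near infinity. So the functions $\Phi(b+x_j)$ are algebraically independent over $\mathbb F$.

*Step 3: substitution.* We have $\sigma=z\Phi$ and $\sigma'=\Phi+z\varphi$. Higher derivatives are polynomial multiples of $\varphi$. Thus $q_k$ is a polynomial over $\mathbb F$ in the $\Phi(b+x_j)$, and Steps 1 and 2 show that it is the zero polynomial. Its part of degree $k$ consists of the terms containing no factor $\varphi$. Replacing each $\Phi(b+z_i)$ by $\alpha_i$ in this part proves the claim. ∎

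## D Proofs

### D.1 Proof of Theorem 3.1 (memory)

If $u\sim v$, Lemma C.3 shows that the path driven by $u*\bar v$ is closed. By reversibility, $\theta^u(1)=\theta^v(1)$.

For the converse in (a), it suffices to show that $\theta^u(1)=\theta_0$ makes $S_t=\int_0^tu$ tree-like. After reparametrisation, we may assume that $u$ is bounded. We have $P_1=\mathrm{id}$ on a set of positive Lebesgue measure. By analyticity, this holds everywhere.

For $\alpha\in\mathbb R^n$, define

$$\gamma_\alpha(t)=\sum_i\alpha_i\int_0^th_i(\xi_s)u_i(s)\,ds .$$

Let $\Gamma(\alpha)$ be the time-one solution of $\dot\Gamma=B(\dot\gamma_\alpha)\Gamma$ from $I$. With $\Delta_k=\{0<t_1<\dots<t_k<1\}$,

$$\Gamma(\alpha)=I+\sum_{k\ge1}\Gamma^{(k)}(\alpha),\qquad 
\Gamma^{(k)}(\alpha)=\int_{\Delta_k}B(\dot\gamma_\alpha(t_k))\cdots B(\dot\gamma_\alpha(t_1))\,dt .$$

This is the flow of a neuron whose activation on example $i$ is $z\mapsto\alpha_iz$. We claim that

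$$\Gamma(\alpha)=I\quad\text{for all }\alpha\in\mathbb R^n\text{ in (S), and all }\alpha\in\mathbb R\mathbf 1\text{ in (D)}.\tag{3}$$

*Step 1: expansion at very negative bias.* Regard $V_t=\sum_iu_i(t)\nabla_p\psi_i(\cdot,\xi_t)$ as a first-order differential operator. Iterating the fundamental theorem of calculus gives the chronological expansion [18]

$$P_1(p)=p+\sum_{1\le k<M}\int_{\Delta_k}(V_{t_1}\cdots V_{t_k}\mathrm{id})(p)\,dt+\int_{\Delta_M}(V_{t_1}\cdots V_{t_M}\mathrm{id})(P_{t_1}p)\,dt .\tag{4}$$

Let $e$ be the bias direction. Take any $w$ in case (S), and $w=0$ in case (D). In both cases, $z_i=w\cdot h_i(\xi_t)$ does not depend on $t$. We differentiate (4) at $p_b=(0,w+be)$.

The derivative of the $k$-th term is a matrix $Q_k$ of polynomials in $y_{i,r}=\sigma^{(r)}(z_i+b)$, homogeneous of degree $k$. Its coefficients depend only on $u$ and on the paths $h_i(\xi_t)$. The same polynomials arise if each example is given its own smooth activation.

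If $y_{i,0}=0$ and $y_{i,1}=\alpha_i$ for all $i$, then $V_t(p_b)=0$ and $DV_t(p_b)=B(\dot\gamma_\alpha(t))$. At a common zero of the vector fields,

$$D(V_{t_1}\cdots V_{t_k}\mathrm{id})=DV_{t_k}\cdots DV_{t_1}.$$

Consequently, whatever the values of $y_{i,r}$ for $r\ge2$,

$$Q_k=\Gamma^{(k)}(\alpha)\quad\text{when }y_{i,0}=0\text{ and }y_{i,1}=\alpha_i\text{ for all }i.\tag{5}$$

Now return to the actual activation. On the unit ball around $p_b$, the field $V_t$ and each of its derivatives are $O(|u(t)|\varepsilon(b))$ as $b\to-\infty$. Here $\varepsilon(b)=e^{C|b|}\varphi(b)$ for GELU, and $\varepsilon(b)=|b|e^b$ for SiLU and Mish. The trajectory of $p_b$ therefore stays in this ball, and $DP_t(p_b)$ stays bounded. Since $DP_1=I$, we obtain

$$\sum_{1\le k<M}Q_k=O(\varepsilon(b)^M)\quad\text{for every }M.\tag{6}$$

*Step 2: proof of (3) for GELU.* Apply Lemma C.6 to each entry of (6), and set $b=0$. In case (D) we have $z=0$, so (5) gives $\Gamma^{(k)}(\alpha)=0$ for $\alpha\in\mathbb R\mathbf 1$.

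In case (S), the $z_i$ are distinct for a dense set of $w$, and for these $w$ every $\alpha$ is allowed. Let $w\to0$ within this set. Then (5) gives $\Gamma^{(k)}(\alpha)=0$ for all $\alpha$.

*Step 3: proof of (3) for SiLU and Mish.* Put $Z_i=z_i+b$, $x_i=e^{Z_i}$ and $R_r=(x\,d/dx)^rR$. Then

$$y_{i,r}=Z_iR_r(x_i)+rR_{r-1}(x_i),$$

where the last term is absent for $r=0$. Every $R_r$ vanishes at $0$. Treating $Z$ and $x$ as independent variables, we can therefore write $\sum_kQ_k$ as a formal power series

$$\sum_{\nu\in\mathbb N^n,\ |\nu|\ge1}C_\nu(Z)\,x^\nu$$

with polynomial coefficients. By (6),

$$\sum_{|\nu|<M}C_\nu(Z)e^{\nu\cdot Z}=O(|b|^Me^{Mb}).$$

The terms with $|\nu|=k$ add up to $e^{kb}$ times a polynomial in $b$. By induction on $k$, each of these polynomials is zero. Setting $b=0$ gives

$$\sum_{|\nu|=k}C_\nu(z)e^{\nu\cdot z}=0.\tag{7}$$

In case (S), this holds for every $w$, and $\nu\cdot z=w\cdot\sum_i\nu_ih_i$. Rational independence makes these linear forms distinct. Exponentials of distinct linear forms are linearly independent over the polynomials, so $C_\nu(0)=0$ for every $\nu$.

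At $Z=0$ we have $y_{i,0}=0$ and $y_{i,1}=R(x_i)$. By (5),

$$\sum_{k\ge1}\Gamma^{(k)}\big(R(x_1),\dots,R(x_n)\big)=0$$

as a formal series. In case (D), equation (7) with $z=0$ gives the same identity with all $x_i$ equal. Since $R(x)=x+O(x^2)$, a first non-zero homogeneous term $\Gamma^{(k)}$ could not cancel. This proves (3).

*Step 4: conclusion in case (S).* By (3), $\Gamma(\zeta\alpha)=I$ for all real $\zeta$ and all $\alpha$. Lemma C.4 makes every $\gamma_\alpha$ tree-like through a Lipschitz map. The vectors $(X_i,1)$ are pairwise linearly independent, so Lemma C.5 shows that $S$ is tree-like.

*Step 5: conclusion in case (D).* By (3) and Lemma C.4, the path $\gamma=\gamma_{\mathbf 1}$ is tree-like through some $\pi$. Choose a smooth, compactly supported matrix function $\Lambda(\xi)$ that is a left inverse of $[h_1(\xi),\dots,h_n(\xi)]$ on $\Xi$. Then $u=\Lambda(\xi^u)\dot\gamma$.

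At finite width, run (1) with the feedback control $u_N=\Lambda(\xi)\dot\gamma$. The state and $\int_0^tu_N$ together solve a smooth finite-dimensional equation driven by $\gamma$. By Lemma C.3, $\int_0^tu_N$ factors through $\pi$.

The controls $u_N$ are uniformly bounded, so a subsequence converges weakly to some $u'$. Lemma C.2 gives $u'=\Lambda(\xi^{u'})\dot\gamma$. By (2),

$$|u-u'|(t)\le C\int_0^t|u-u'|,$$

so $u'=u$. Hence $S$ factors through $\pi$, which proves (a).

*Step 6: part (b).* Let $\rho$ be the density of $\mu=\mathcal N(0,\Sigma)$, and let $\rho^u$ be the final density under $u$. The inverse of $P_1^u$ is $P_1^{\bar u}$. Liouville's formula gives

$$\log\frac{\rho^u(p)}{\rho(p)}=\int_0^1A_t(P_t^{\bar u}p)\,dt,\qquad A_t=\operatorname{div}V_t+V_t\cdot\nabla\log\rho,$$

where $V_t$ now belongs to $\bar u$.

Expand as in (4). The $k$-th term is $\int_{\Delta_k}(V_{t_1}\cdots V_{t_{k-1}}A_{t_k})(p)\,dt$. It is a polynomial in $p$ and the $y_{i,r}$, homogeneous of degree $k$ in the latter. Along $p=(a,w+be)$, the remainder of order $M$ is $O(|b|\varepsilon(b)^M)$, by the estimate in Step 1.

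Suppose that $\rho^u=\rho^v$. Apply Lemma C.6 to the differences of corresponding terms, first for $w$ with distinct $z_i$ and then for all $w$ by continuity. The two expansions agree term by term for the linear activations $z\mapsto\alpha_iz$, for every $\alpha$.

For these activations the expansions converge, because linear vector fields act on the finite-dimensional space of polynomials of degree at most two. The corresponding final Gaussian laws are therefore equal:

$$\Gamma^u(\alpha)\,\Sigma\,\Gamma^u(\alpha)^\top=\Gamma^v(\alpha)\,\Sigma\,\Gamma^v(\alpha)^\top .$$

Thus $\Gamma^{u*\bar v}(\alpha)=\Gamma^v(\alpha)^{-1}\Gamma^u(\alpha)$ preserves the positive definite matrix $\Sigma$, and so is bounded in $\alpha$. Lemmas C.4 and C.5 give $u\sim v$, as in Step 4. ∎

### D.2 Proof of Theorem 3.2 (the orbit is a tree)

An admissible control of length $l$ has $L^1$ norm at most $l/\sqrt\kappa$. It can therefore be reparametrised to be bounded by $l/\sqrt\kappa$. Hence any sequence of admissible controls of bounded length has, after reparametrisation, a weakly convergent subsequence.

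**(a)** Let $\eta$ be an injective admissible path from $A$ to $A'$, and let $\eta'$ be any admissible path with the same endpoints. Apply Theorem 3.1 with initial state $A$, followed by Lemma C.3. The loop formed by $\eta$ and the reversal of $\eta'$ factors through a closed path $\pi$ in a real tree.

Since $\eta$ is injective, the corresponding part of $\pi$ is injective and parametrises a segment. By (T2), the part corresponding to $\eta'$ visits this segment in order. Therefore $\eta'$ visits all states of $\eta$ in order, and is at least as long. If $\eta'$ is also injective, the two paths coincide up to parametrisation.

Any two states of $\mathcal O_\infty$ are joined by a shortest path, by weak compactness and Lemma C.2. At constant speed, a shortest path is injective, since a loop could be removed. So geodesics exist, are unique, and are exactly the injective admissible paths. Also $d_\infty$ dominates the ambient distance, so it is a metric.

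By uniqueness, the geodesics from $A$ to $A_1$ and to $A_2$ coincide up to their last common point. Their remaining parts join to form an injective path, which is the geodesic from $A_1$ to $A_2$. The Gromov product

$$(A_1|A_2)=\tfrac12\big(d_\infty(A,A_1)+d_\infty(A,A_2)-d_\infty(A_1,A_2)\big)$$

is therefore the length of their common initial segment. It follows that

$$(A_1|A_3)\ge\min\{(A_1|A_2),(A_2|A_3)\}.$$

This is $0$-hyperbolicity, and (T1) completes the proof.

**(b)** We may assume that the lower limit is finite, and pass to a subsequence attaining it. Choose admissible controls $\omega_N$ joining the two endpoints, with lengths within $1/N$ of their distance. After reparametrising and passing to a further subsequence, $\omega_N\rightharpoonup\omega$.

Apply Lemma C.2 to $u_N*\omega_N$ and $v_N$. The control $\omega$ is admissible and joins $\theta^u(1)$ to $\theta^v(1)$. Its length is at most the lower limit, which proves the inequality.

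Now let $u_N=u$ and $v_N=v$, and let $\omega$ drive the infinite-width geodesic between their endpoints. By (a), this geodesic lies in the union of the two given paths, so it is strictly admissible. Theorem 3.1 gives $u*\omega\sim v$. By Lemma C.3, the same control $\omega$ joins $\theta_N^u(1)$ to $\theta_N^v(1)$ at every width. By Lemma C.2, it is eventually admissible and its length converges. This gives the matching upper bound. ∎

### D.3 Proof of Theorem 4.1 (geodesic ridge and arc ridge)

Write $r=g-Y$. Along gradient flow, $\dot r=-2Kr$ and the speed is $2\sqrt{r^\top Kr}$. While the flow is admissible,

$$|r(t)|\le|r(0)|e^{-2\kappa t},\qquad \sqrt\kappa\,\|\dot\theta\|\le-\frac{d|r|}{dt}\le\|K\|^{1/2}\|\dot\theta\| .\tag{8}$$

We first show that the gradient flow controls $u_N=-2r_N$ converge in $L^1(0,T)$.

On a finite interval they are uniformly bounded, so every subsequence has a weakly convergent further subsequence. By Lemma C.2, the outputs then converge uniformly. The limit is the unique infinite-width gradient flow control $u$, and $u_N\to u$ uniformly.

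Suppose $T=\infty$. By (8), the infinite-width flow converges to an interpolator $\theta^\star$. The kernel is a continuous function of $\xi$ and of the neuron law in $W_2$, because its defining integrands have quadratic growth. Compare states of different widths in the product of these two metrics. By Assumption 4.1, there is $\delta>0$ such that every state within $\delta$ of $\theta^\star$ lies in $U$.

Choose $t_0$ with $|r(t_0)|/\sqrt\kappa<\delta/4$. For large $N$, the state $\theta_N(t_0)$ is within $\delta/2$ of $\theta^\star$, and $|r_N(t_0)|/\sqrt\kappa<\delta/4$. By (8), it travels less than $\delta/4$ before any exit from $U$, so it never exits. Thus (8) holds for all time, the flow converges to an interpolator, and dominated convergence gives $u_N\to u$ in $L^1(0,\infty)$.

For either kind of horizon, the infinite-width trajectory is injective because its loss strictly decreases. Theorem 3.2(a) gives $d_\infty(\theta_0,\theta(t))=L_\infty(t)$. Theorem 3.2(b) and Lemma C.2(c) give

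$$L_\infty(T)\le\liminf_Nd_N(\theta_0,\theta_N(T)),\qquad L_N(T)\to L_\infty(T).$$

For large $N$, the gap $L_N(t)-d_N(\theta_0,\theta_N(t))$ is non-negative. It is non-decreasing in $t$ by the triangle inequality, and it tends to zero at $t=T$. It therefore tends to zero uniformly. Since the lengths are bounded, the same holds for the difference of squares. ∎

### D.4 Proof of Theorem 4.2 (early stopping)

**(a)** Consider the flow lines from $\theta_0$ and from $\theta$ to $\theta^\star$. Each is injective or constant. If they meet before $\theta^\star$, forward and backward uniqueness show that one contains the other. The part between $\theta_0$ and $\theta$ then has length $|L-\ell(\theta)|$.

Otherwise, the first line followed by the reversal of the second is an injective path of length $L+\ell(\theta)$. In both cases, Theorem 3.2(a) identifies the length with the distance.

**(b)** A state upstream of $\theta_0$ on its flow line has larger loss than $\theta_0$ and a positive penalty. A state other than $\theta^\star$ on a different flow line has distance greater than $L$, so it has a larger objective than $\theta^\star$. Thus every state off the trajectory is strictly worse than one of its endpoints. The trajectory is compact and $F_\infty$ is continuous along it. Hence minimisers exist and lie on it.

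By Theorem 4.1, $F_N(\theta_N(t))\to F_\infty(\theta(t))$ for each $t$. Therefore

$$\limsup_NF_N(\hat\theta_N)\le\min F_\infty .$$

In particular, the losses and distances of $\hat\theta_N$ are bounded. Let $v_N$ be an admissible control reaching $\hat\theta_N$, with length within $1/N$ of the distance. Let $\omega_N$ be the gradient flow control from $\hat\theta_N$. By (8), $|\omega_N(t)|\le Ce^{-2\kappa t}$.

From any subsequence, after reparametrising $v_N$, we can extract weak limits $v$ and $\omega$. By Lemma C.2, $\omega$ is an admissible gradient flow control from $\hat\theta=\theta^v(1)$ to $\theta^\star$, and

$$F_\infty(\hat\theta)\le\liminf_NF_N(\hat\theta_N).$$

So $\hat\theta\in\mathcal M_\infty$ is a minimiser, and equals $\theta(t)$ for some $t$. Lemma C.2(b) gives $\|\hat\theta_N-\theta_N(t)\|\to0$ along the extracted subsequence. Since the original subsequence was arbitrary, the claim follows. ∎

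### D.5 Proof of Theorem 4.3 (the prior)

*Existence of representatives.* Fix a small $\epsilon>0$. Let $\mathcal B$ be the closed subset of $L^1([0,\infty);\mathbb R^n)$ defined by $|r(t)|\le\epsilon e^{-2\kappa t}$. For $r\in\mathcal B$, let $\eta^r$ be the path with control $-2r$ that ends at $\theta^\star$. It is obtained by running the reversed control from $\theta^\star$. By Lemma C.1, it is admissible when $\epsilon$ is small.

For $|c-Y|\le\epsilon$, let $\Psi_c(r)$ be the solution $y$ of

$$\dot y=-2K(\eta^r(t))\,y,\qquad y(0)=c-Y .$$

This maps $\mathcal B$ into itself. Lemma C.1 and variation of constants give

$$\|\Psi_c(r)-\Psi_c(r')\|_1\le C\epsilon\,\|r-r'\|_1 .$$

For small $\epsilon$, there is thus a unique fixed point $r$, depending continuously on $c$.

At the fixed point, $g(\eta^r)-Y$ and $r$ have the same derivative, and both vanish at infinity. They are therefore equal. So $\eta^r$ is a gradient flow line, and $\theta_c=\eta^r(0)$ defines a representative map.

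*The density.* The outputs along the maximal flow line through $\theta_0$ trace a $C^1$ curve. For $n\ge2$, this curve has Lebesgue measure zero. Theorem 4.2(a) gives the formula for $E$ away from it.

We have $\|K\|^{1/2}\le C(1+\|P\|_{L^2(\mu)})^2$, and the flow line from $\theta_c$ stays within $\ell(\theta_c)$ of $\theta^\star$. Integrating (8) gives

$$\sqrt\kappa\,\ell(\theta_c)\le|c-Y|\le C\,\ell(\theta_c)\big(1+\ell(\theta_c)\big)^2 .$$

The second inequality makes $e^{-\beta E}$ integrable for every $\beta>0$.

Given a neighbourhood of $Y$, the same inequality gives $\delta>0$ such that $\ell(\theta_c)\ge\delta$ outside it. For $\beta\ge1$, the unnormalised mass outside is at most $Ce^{-\beta(L+\delta)^2}$. By the first inequality, a small ball around $Y$ has unnormalised mass at least $C^{-1}e^{-\beta(L+\delta/2)^2}$. The prior therefore concentrates at $Y$, proving (a).

*Inconsistency.* For a single training example, the orbit is an integral curve of one vector field. The output is strictly monotone along it, because $K>0$. The one-point energy is the squared arc length along this curve from $\theta_0$. It is continuous, and strictly increases as $c$ moves away from $g_i(\theta_0)$.

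Since $Y_i\ne g_i(\theta_0)$, the one-point domain contains a closed interval of positive length strictly between these values. The energy on this interval is smaller, by a fixed amount, than the energy on a sufficiently small neighbourhood of $Y_i$. The one-point prior gives that neighbourhood a probability tending to $0$ as $\beta\to\infty$. By (a), the $i$-th marginal of the $n$-point prior gives it a probability tending to $1$. This proves (b). ∎
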